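# The Cost of Differential Privacy for Sparse Classification Learning: $L_{2/3}$ for Predictors, $L_{1/2}$ for Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, the smallest excess risk that an $\epsilon$-differentially private sparse classifier can guarantee with bounded features. We assume neither convexity of the loss nor any condition on the design. To compete with a coefficient vector $w$, a private learner pays about $\|w\|_{2/3}/(n\epsilon)$. A learner that must itself release a coefficient vector pays about $\|w\|_{1/2}/(n\epsilon)$. Both exponents are sharp. In particular, the cost of $s$ variables in the unit $L_1$ ball is $\sqrt s/(n\epsilon)$, whereas every $\epsilon$-private coefficient vector costs $s/(n\epsilon)$. We obtain the rates on all $L_q$ balls, $0<q\le1$, and show that approximate differential privacy does not improve the rates of unrestricted predictors. Finally, we characterize the cost of pure differential privacy for every bounded real-valued function class under Lipschitz losses. The results are statistical: our algorithms take exponential time.

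**Keywords:** Differential privacy; Classification; Sparse; $L_q$ regularizer; Minimax rate

## 1. Introduction

Classifiers are often trained on personal records with many attributes, of which only a few matter. One would like to exploit this sparsity and protect the individuals at the same time. The standard notion of protection is differential privacy [2].

**Definition.** A randomized algorithm $M$ is $(\epsilon,\delta)$-differentially private (DP) if
$$P(M(D)\in S)\le e^{\epsilon}P(M(D')\in S)+\delta$$
for all events $S$ and all data sets $D,D'$ that differ in one record. The case $\delta=0$ is called pure, or $\epsilon$-DP.

Sparse algorithms tend to be unstable [3], which makes them hard to privatize. Wang and Zhang [1] considered the problem
$$\min_{w\in\mathbf R^p}\ \frac1n\sum_{i=1}^nO(y_iw^Tx_i)+\lambda\|w\|_q^q,\qquad 0<q\le1,\tag{1}$$
where $\|w\|_q^q=\sum_a|w_a|^q$. They proposed to perturb the one step of ADMM that reads the data, and applied this to logistic regression with $q=1$ and $q=1/2$. Their experiments show a loss of accuracy that shrinks as $n$ grows, but they give no risk bound. How much accuracy must be lost, and does a nonconvex regularizer reduce the loss?

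A solution of (1) minimizes the empirical risk over an $L_q$ ball. We therefore measure excess risk against the best vector in
$$B_q=\{w:\|w\|_q\le1\}\qquad\text{or}\qquad S_s=\{w:\|w\|_1\le1,\ \|w\|_0\le s\}.$$
Throughout, $N=n\epsilon$.

The exponential mechanism [4], used for sparse regression by Kifer et al. [5], gives excess risk $\tilde O(s/N)$ when run on a net of $S_s$. Sharper results on sparse estimation assume a regular design or a statistical model [6–9].

For arbitrary designs, the best rates require $\delta>0$ and a convex loss. On $B_1$, Talwar et al. [10] obtained $N^{-2/3}$ for smooth losses, and Bassily et al. [11] obtained $N^{-1/2}$ for Lipschitz losses of linear predictions. Arora et al. [12] obtained the corresponding Euclidean rates. For private parameter vectors in the Euclidean ball, either pure privacy [13] or a general nonconvex loss [14] raises the cost from $\sqrt p/N$ to $p/N$.

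For Boolean classes, Beimel et al. showed that a pure private learner can gain by leaving the class [15]. They characterized its sample complexity by a representation dimension [16]; see also [17]. Work on general real-valued classes [18, 19] concerns conditions for learnability with $\delta>0$.

In this paper we prove the rates in Table 1.

**Table 1.** Minimax excess empirical risk under $\epsilon$-DP for $\|x_i\|_\infty\le1$, up to powers of $\ln(Np)$.

| Class | Loss | Any predictor | Coefficient vector |
|---|---|---|---|
| $B_q$ | Lipschitz | $N^{-\min\{1,\frac{2-q}{2q}\}}$ | $N^{-\min\{1,\frac{2-q}{3q}\}}$ |
| $B_q$ | smooth, or logistic | $N^{-\min\{1,\frac{4-2q}{2+q}\}}$ | $N^{-\min\{1,\frac{2-q}{1+q}\}}$ |
| $S_s$ | Lipschitz | $\min\{\sqrt s/N,\ N^{-1/2}\}$ | $\min\{s/N,\ N^{-1/3}\}$ |
| $S_s$ | smooth, or logistic | $\min\{\sqrt s/N,\ N^{-2/3}\}$ | $\min\{s/N,\ N^{-1/2}\}$ |

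The upper bounds need no convexity. The lower bounds hold for convex losses, and those for unrestricted predictors hold even with $\delta>0$. The cost $1/N$ of a one-dimensional problem is attainable exactly when $q\le2/3$, and by a coefficient vector exactly when $q\le1/2$. For $q>1/2$, every pure private method that outputs coefficients is polynomially suboptimal, whatever its running time.

Our predictor combines a few sparse linear models of increasing precision. Each model may correct the previous prediction only by a limited amount. We also show that this construction is optimal for every bounded real-valued class (Theorem 10).

Several ingredients are known. Random representations, their boosting and the group privacy argument for their necessity come from [16]. Exponential weights at several scales appear in online regression [20]. The random approximations of vectors follow Maurey [21] and one-way protocols for inner products [22]. These approximations are accurate only with high probability at each point, while privacy needs a bound at every point. Clipping the corrections supplies that bound.

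## 2. Differentially Private Multiscale Classification Framework

This section gives the algorithm and its privacy guarantee, and then bounds its risk in terms of random approximations of the class.

### 2.1. The algorithm

A record is a pair $(x,\ell)$, where $x\in\mathcal X$ and $\ell:\mathbf R\to\mathbf R$. In classification, $\ell(t)=O(yt)$. For a predictor $f:\mathcal X\to\mathbf R$, let
$$L_D(f)=\frac1n\sum_{i=1}^n\ell_i(f(x_i)).$$
The excess empirical risk of a random $f$ against a class $H$ is $\mathbb EL_D(f)-\inf_{h\in H}L_D(h)$. We identify $w$ with the function $x\mapsto w^Tx$. We assume $0<\epsilon\le1$ and $N\ge2$. The letters $C,c$ denote positive absolute constants.

**Assumption 1.** Every loss $\ell$ is 1-Lipschitz.

**Assumption 2.** Every loss $\ell$ is differentiable and $\ell'$ is 1-Lipschitz.

Assumption 1 is always in force. We put $\kappa=2$ when Assumption 2 also holds (the smooth case), and $\kappa=1$ otherwise.

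We use two standard facts [2, 4].

* *Exponential mechanism.* Suppose that replacing one record changes a score $V$ on a finite set $G$ by at most $\Delta$. Sampling $g$ with probability proportional to $\exp(-\epsilon V(g)/(2\Delta))$ is $\epsilon$-DP, and $\mathbb EV(g)\le\min V+2\Delta\ln|G|/\epsilon$.
* *Group privacy.* Replacing $k$ records changes the output probabilities of an $\epsilon$-DP algorithm by a factor of at most $e^{k\epsilon}$.

Write $[t]_\tau=\max\{-\tau,\min\{\tau,t\}\}$. Fix finite families $G_1,\dots,G_J$ of functions and thresholds $\tau_1,\dots,\tau_J>0$, all independent of the data. A *path* $(g_1,\dots,g_J)\in G_1\times\dots\times G_J$ defines predictors by
$$f_0=0,\qquad f_j(x)=f_{j-1}(x)+[g_j(x)-f_{j-1}(x)]_{\tau_j}.\tag{2}$$

When the families consist of vectors and $\|x\|_\infty\le1$, there is also a *linear variant*. It shrinks the coefficients of the correction instead of its values:
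$$f_0=0,\qquad f_j=f_{j-1}+\frac{g_j-f_{j-1}}{\max\{1,\|g_j-f_{j-1}\|_1/\tau_j\}}.\tag{3}$$

In both cases $|f_j(x)-f_{j-1}(x)|\le\tau_j$ for every $x$. Put $T_j=\sum_{i\ge j}\tau_i$ and
$$V(g_1,\dots,g_j)=\min_{g_{j+1},\dots,g_J}L_D(f_J).$$

> **Algorithm 1.** Differentially private multiscale classification
>
> Input: data $D$, families $G_j$, thresholds $\tau_j$, privacy level $\epsilon$.
>
> For $j=1,\dots,J$: draw $g_j\in G_j$ with probability proportional to $\exp\big(-N\,V(g_1,\dots,g_j)/(4JT_j)\big)$.
>
> Output: $\hat f=f_J$.

**Theorem 1.** With either update rule, Algorithm 1 is $\epsilon$-DP, and
$$\mathbb EL_D(\hat f)\le\min_{\text{paths}}L_D(f_J)+\frac{4J}{N}\sum_{j=1}^JT_j\ln|G_j|.\tag{4}$$

**Proof.** Fix $g_1,\dots,g_{j-1}$, and hence $f_{j-1}$. The law of $g_j$ does not change if we subtract $L_D(f_{j-1})$ from its score. The resulting score is
$$\min_{g_{j+1},\dots,g_J}\ \frac1n\sum_{i=1}^n\big[\ell_i(f_J(x_i))-\ell_i(f_{j-1}(x_i))\big].$$
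Every summand lies in $[-T_j,T_j]$. Replacing one record therefore changes the minimum by at most $2T_j/n$. Step $j$ is an exponential mechanism with parameter $\epsilon/J$, and composition gives $\epsilon$-DP.

Since $\min_{g_j}V(g_1,\dots,g_j)=V(g_1,\dots,g_{j-1})$, step $j$ increases the expectation of $V$ by at most $4JT_j\ln|G_j|/N$. Summing over $j$ proves (4). ∎

The theorem also applies to random families drawn independently of the data, by conditioning on them.

### 2.2. Risk bound from random codes

Let $H$ be a class of functions $\mathcal X\to[-1,1]$. A *$\sigma$-code of size $d$* for $H$ is a random finite family $G$ with $\ln|G|\le d$ and the following property. For each $h\in H$ there is a random element $g\in G$, called a code word for $h$, such that
$$\mathbb E\,e^{t(g(x)-h(x))}\le e^{t^2\sigma^2/2}\qquad\text{for all }x\in\mathcal X,\ t\in\mathbf R.$$
In particular, $g(x)$ has mean $h(x)$ and variance at most $\sigma^2$.

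**Lemma 2.** Let $J\le N$, $\sigma_0=1$ and $\sigma_{j-1}/4\le\sigma_j\le\sigma_{j-1}/\sqrt2$. Let $G_j$ be independent $\sigma_j$-codes for $H$ of sizes $d_j$. Put $b=\sqrt{2\ln(2N^2)}$ and $\tau_j=2b\sigma_{j-1}$. Then Algorithm 1 with rule (2) has excess empirical risk at most
$$2\sigma_J^\kappa+\frac{C\sqrt{\ln N}}{N}\Big(1+J\sum_{j=1}^J\sigma_jd_j\Big).\tag{5}$$

**Proof.** We have $T_j\le7b\sigma_{j-1}\le28b\sigma_j$, which bounds the last term of (4). To bound the minimum in (4), fix $h\in H$ and use the path of its code words.

Fix a record $(x,\ell)$. Let $E$ be the event that $|g_j(x)-h(x)|>b\sigma_j$ for some $j$. Then
$$P(E)\le2Je^{-b^2/2}\le1/N.$$
Set $g_0=0$. Outside $E$ we have $|g_j(x)-g_{j-1}(x)|\le\tau_j$ for all $j$, so no clipping occurs and $f_J(x)=g_J(x)$.

In all cases $|f_J(x)-h(x)|\le T_1+1\le8b$. By the Cauchy–Schwarz inequality,
$$\mathbb E|f_J(x)-g_J(x)|\le\frac{8b}N+\frac{\sigma_J}{\sqrt N}\le\frac{9b}N+\sigma_J^2.$$
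Finally, $\mathbb E\ell(g_J(x))-\ell(h(x))\le\sigma_J$ by Assumption 1. Under Assumption 2 this improves to $\sigma_J^2/2$, by Taylor's formula and unbiasedness. Averaging over the records proves (5). ∎

## 3. Applications

### 3.1. Classification with $L_q$ and sparsity constraints

In this subsection $\mathcal X=[-1,1]^p$ with $p\ge2$, and $\Lambda=\ln(Np)$.

**Lemma 3.** Let $1/2\le q\le1$ and let $K\ge1$ be an integer. Then $B_q$ has a $K^{1/2-1/q}$-code of size $2K\ln(3pK)$. The code word of $w$ is a vector $\tilde w$ supported within the support of $w$, and it always satisfies $\|\tilde w-w\|_1\le2K^{1-1/q}$.

**Proof.** Put $\eta=K^{-1/q}$. Round each coordinate of $w$ toward zero to a multiple of $\eta$. Call the result $u$, and put $v=w-u$. Then $u$ has at most $\eta^{-q}=K$ nonzero coordinates, and
$$\|v\|_1\le\sum_a\min\{|w_a|,\eta\}\le\eta^{1-q}\sum_a|w_a|^q\le\eta K.$$

Let $\xi_1,\dots,\xi_K$ be independent. Each equals $\eta\,\mathrm{sign}(v_a)e_a$ with probability $|v_a|/(\eta K)$, and equals zero with the remaining probability. Put $\tilde w=u+\sum_k\xi_k$. Then $\mathbb E\tilde w=w$ and $\|\tilde w-w\|_1\le2\eta K$.

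Since $|x^T\xi_k|\le\eta$, Hoeffding's lemma gives the code property with $\sigma^2=K\eta^2$. There are at most $(p(2/\eta+1))^K\le(3pK^2)^K$ values of $u$, and at most $(3p)^K$ values of $(\xi_1,\dots,\xi_K)$. This gives the size. ∎

**Theorem 4.** For every entry of Table 1 there is an $\epsilon$-DP algorithm whose excess empirical risk, on every data set, is at most $C\Lambda^4$ times that entry. In particular, for every $R>0$:

1. a predictor attains $C\Lambda^4R/N$ against $\{w:\|w\|_{2/3}\le R\}$;
2. a coefficient vector attains $C\Lambda^4R/N$ against $\{w:\|w\|_{1/2}\le R\}$.

For $S_s$, the output depends on at most $Cs\ln N$ features.

**Proof.** Let $G_j$ be the code of Lemma 3 with parameter $2^j$, so that $\sigma_j=2^{j(1/2-1/q)}$. Write $K=2^J$. In each case below, $K$ is the indicated value rounded up to a power of two. Thus $2\le K\le2N$, $J\le\min\{N,C\Lambda\}$ and $d_j\le C2^j\Lambda$.

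*Any predictor.* The balls $B_q$ increase with $q$, so we may assume $q\ge2/3$. By Lemma 2 the excess risk is at most
$$2K^{\kappa(1/2-1/q)}+C\Lambda^4K^{3/2-1/q}/N.$$
Take $K\approx N$ if $\kappa=1$, and $K\approx N^{2q/(2+q)}$ if $\kappa=2$.

*Coefficient vector.* We may assume $q\ge1/2$. Use rule (3) with $\tau_j=4\cdot2^{(j-1)(1-1/q)}$. By Lemma 3, consecutive code words of $w$ are within $\tau_j$ in the $L_1$ norm. Hence $f_J=g_J$ on their path, and $\mathbb EL_D(g_J)\le L_D(w)+\sigma_J^\kappa$. Since $T_j\le J\tau_j$, Theorem 1 bounds the excess risk by
$$K^{\kappa(1/2-1/q)}+C\Lambda^4K^{2-1/q}/N.$$
Take $K\approx N^{2/3}$ if $\kappa=1$, and $K\approx N^{q/(1+q)}$ if $\kappa=2$.

*Radius $R$.* Run the algorithm on the 1-Lipschitz losses $t\mapsto\ell(Rt)/R$ and multiply its output by $R$. This proves statements 1 and 2.

*Sparse vectors.* By Hölder's inequality, every $w\in S_s$ has $\|w\|_{2/3}\le\sqrt s$ and $\|w\|_{1/2}\le s$. Also $S_s\subset B_1$. These inclusions give the last two rows. Code words of an $s$-sparse vector are $s$-sparse, so all other vectors can be removed from each $G_j$. The output then uses at most $sJ$ features. ∎

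**Remark 1.** The two exponents have a simple origin. A code word with about $K$ nonzero coordinates takes about $K$ bits to select. It is within $K^{1-1/q}$ of $w$ on every possible record, and within about $K^{1/2-1/q}$ on most records. Rule (3) pays $K\cdot K^{1-1/q}$, which stays bounded when $q\le1/2$. Rule (2) pays $K\cdot K^{1/2-1/q}$, which stays bounded when $q\le2/3$.

### 3.2. Features of bounded Euclidean norm

We now use the normalization $\|x\|_2\le1$ of [1]. For a set $W$, let $\omega=\mathbb E\sup_{w\in W}w^Tz$, where $z$ is a standard Gaussian vector. Sudakov's inequality [23] states that $W$ has a Euclidean $\rho$-net of cardinality at most $\exp(C\omega^2/\rho^2)$.

**Theorem 5.** Let $W$ be any nonempty subset of the Euclidean unit ball. There is an $\epsilon$-DP algorithm whose excess empirical risk against $W$ is at most
$$C(\ln N)^{5/2}\min\Big\{\frac{\omega+1}{N},\ N^{-\kappa/(\kappa+1)}\Big\}.$$

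**Proof.** Fix a $\rho$-net, and write $w=u+v$ with $u$ in the net and $\|v\|_2\le\rho$. Draw independent standard Gaussian vectors $z_1,\dots,z_M$. Independently for each $k$, let $\theta_k=\mathrm{sign}(v^Tz_k)$ with probability $\|v\|_2/\rho$, and let $\theta_k=0$ otherwise. Then
$$\tilde w=u+\sqrt{\frac\pi2}\,\frac\rho M\sum_{k=1}^M\theta_kz_k$$
has mean $w$.

Since $|\theta_kx^Tz_k|\le|x^Tz_k|$, the centered summands are sub-Gaussian with an absolute constant. Let $G$ contain the vectors of the displayed form, for all $u$ in the net and all $\theta\in\{-1,0,1\}^M$. For $M=\lceil C\rho^2/\sigma^2\rceil$, this family is a $\sigma$-code.

For $\sigma\le1$, the choice $\rho^2=(\omega+1)\sigma$ gives size $C(\omega+1)/\sigma$. The net $\{0\}$ with $\rho=1$ gives size $C/\sigma^2$. Apply Lemma 2 with $\sigma_j=2^{-j}$. Stop at $\sigma_J\approx1/N$ for the first code, and at $\sigma_J\approx N^{-1/(\kappa+1)}$ for the second. ∎

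**Remark 2.** For every $B_q$ with $q\le1$ we have $\omega\le\sqrt{2\ln(2p)}$. In the setting of [1], pure privacy thus costs only $\tilde O(1/(n\epsilon))$, for both the $L_1$ and the $L_{1/2}$ regularizer. For the whole Euclidean ball, Theorem 5 attains the dependence on $p$ and $N$ that [12] obtains with $\delta>0$ and a convex loss.

## 4. Privacy–Accuracy Tradeoff

We now show that Table 1 cannot be improved, and then treat arbitrary classes.

The logistic loss can be written as
$$O(t)=\ln2+\psi(t)-t/2,\qquad\psi(t)=\ln\cosh(t/2).$$
We use the inequalities
$$\psi(t)\le t^2/8,\qquad\psi(t)-ut/2\ge-u^2\ln2\quad(|u|\le1).\tag{6}$$
The second holds because the convex conjugate of $\ln\cosh$ is $\sum_{i\ge1}u^{2i}/(2i(2i-1))$, which is at most $u^2\ln2$.

### 4.1. Arbitrary predictors

**Lemma 6.** Let $n$ be even, let $2\le m\le p$ be a power of two, and let $0<\gamma\le1$. Suppose that $W$ contains every vector supported on the first $m$ coordinates with $\|w\|_2\le\gamma$. Then every $(\epsilon,\delta)$-DP learner with $\delta\le\epsilon/30$ has worst-case excess empirical risk at least $cm\gamma/N$ in each of these cases:

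(a) $O(t)=(\gamma-t)_+$ and $m\le N$;

(b) $O$ is logistic and $4m/\gamma\le N$.

**Proof.** Let $a_1,\dots,a_m$ be the rows of a Hadamard matrix. Let $\theta$ be uniform on $\{\pm1\}^m$, and put $k=\lfloor1/\epsilon\rfloor$. Put $A=1$ in case (a). In case (b), let $A$ be an odd integer in $[2/\gamma,4/\gamma]$.

For each $j$, include $k$ copies of $(a_j,\theta_j)$ and $k(A-1)/2$ pairs $(a_j,1),(a_j,-1)$. This uses an even number $mkA\le n$ of records. Fill the rest with pairs $(0,1),(0,-1)$. By convexity, no predictor does better than a linear one on these last pairs.

Let $\phi_{\theta_j}(t)$ be the total loss at $a_j$ of the prediction $t$, minus that of the prediction $0$. By convexity, $\phi_+(t)+\phi_-(t)\ge0$. Also $\phi_\pm\ge-\mu$, where $\mu=k\gamma$ in case (a). In case (b) we have $\phi_\pm(t)=kA\psi(t)\mp kt/2$, so (6) gives $\mu=k\ln2/A$.

Flipping $\theta_j$ changes $k$ records. By group privacy, the two output laws satisfy the privacy inequality with parameters $(1,\delta')$, where $\delta'=(e-1)\delta/\epsilon$. Their total variation distance is therefore at most
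$$\frac{e-1+2\delta'}{e+1}<\frac12.$$
Couple the two outputs so that they agree with probability at least $1/2$. This gives $\mathbb E\phi_{\theta_j}(\hat f(a_j))\ge-\mu/2$.

For $0\le t\le\gamma$, the vector $w=(t/m)\sum_j\theta_ja_j$ lies in $W$ and satisfies $w^Ta_j=t\theta_j$. In case (a), the choice $t=\gamma$ gives $\phi_{\theta_j}(w^Ta_j)=-k\gamma$. In case (b), the choice $t=2/A$ gives $\phi_{\theta_j}(w^Ta_j)\le-k/(2A)$ by (6).

In both cases the learner loses at least $ck\gamma$ at each $a_j$. Sum over $j$ and divide by $n$. ∎

### 4.2. Coefficient vectors

**Lemma 7.** There is an absolute constant $m_0$ with the following property. Let $m_0\le m\le p$ and $0<t\le1$. Suppose that $W$ contains $t\theta/m$ for every $\theta\in\{\pm1\}^m$. Then every $\epsilon$-DP algorithm with output $\hat w\in\mathbf R^p$ has worst-case excess empirical risk at least $cmt/N$ in each of these cases:

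(a) $O(u)=\frac12(-u)_++\frac12(t-u)_+$ and $m^{3/2}\le N$;

(b) $O$ is logistic and $m^2/t\le N$.

**Proof.** All features will be supported on the first $m$ coordinates, so we work in $\mathbf R^m$. For $M=1000m$, there are $a_1,\dots,a_M\in\{\pm1\}^m$ such that
$$\frac1M\sum_j|w^Ta_j|\ge\frac12\|w\|_2\qquad\text{for all }w.\tag{7}$$
To see this, draw the $a_j$ uniformly. For a unit vector $w$, the fourth moment of $w^Ta_j$ is at most 3, so $\mathbb E|w^Ta_j|\ge1/\sqrt3$. By symmetrization and contraction [23], the expected largest downward deviation of the average over unit vectors is at most $2\sqrt{m/M}<0.07$. Hence some choice satisfies (7).

Put $k=\lfloor m/(1000\epsilon)\rfloor$. Let $\nu$ be a multiple of $M$ in $[k\sqrt m/4,\,k\sqrt m/2]$ in case (a), and in $[km/(2t),\,km/t]$ in case (b). Such a multiple exists when $m_0$ is large.

The data set $D_\theta$ contains $\nu/M$ pairs $(a_j,1),(a_j,-1)$ for each $j$, and $k$ copies of $(\theta,1)$. The hypotheses give $2\nu+k\le n$. The other records have feature vector $0$. Write
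$$F_\theta(w)=n\big(L_{D_\theta}(w)-L_{D_\theta}(0)\big).$$

Let $\theta$ be uniform. Put $r=\|\hat w\|_2$ and $Z=\theta^T\hat w/r$, with $Z=0$ if $r=0$. Replacing the $k$ records $(\theta,1)$ by $(0,1)$ makes the output independent of $\theta$. For each unit vector $v$ we have $\mathbb E\exp((\theta^Tv)^2/4)\le\sqrt2$. Group privacy therefore gives $\mathbb Ee^{Z^2/4}\le\sqrt2\,e^{k\epsilon}$. By Jensen's inequality,
$$\mathbb EZ^2\le4k\epsilon+2\le m/200.\tag{8}$$

*Case (a).* We have $O(u)+O(-u)-2O(0)\ge|u|/2$, with equality for $|u|\le t$. Also $O(u)-O(0)\ge-\frac12\min\{|u|,t\}$. By (7),
$$F_\theta(\hat w)\ge\frac{\nu r}4-\frac k2\min\{|Z|r,t\}\ge-\frac{kt}2\,\mathbf 1\{|Z|\ge\sqrt m/8\}.$$
By (8) and Markov's inequality, $\mathbb EF_\theta(\hat w)\ge-0.16\,kt$. On the other hand,
$$\mathbb EF_\theta(t\theta/m)\le\frac{\nu t}{2\sqrt m}-\frac{kt}2\le-\frac{kt}4.$$

*Case (b).* The function $\psi$ is nonnegative, even and convex, and $k|Z|/\nu\le2/\sqrt m\le1$. By (7), Jensen's inequality and (6),
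$$F_\theta(\hat w)\ge2\nu\psi(r/2)-\frac{k|Z|r}2\ge-\frac{2k^2Z^2}{\nu}.$$
Thus $\mathbb EF_\theta(\hat w)\ge-0.02\,kt$ by (8). On the other hand, (6) gives
$$\mathbb EF_\theta(t\theta/m)\le\frac{\nu t^2}{4m}+\frac{kt^2}8-\frac{kt}2\le-\frac{kt}8.$$

In both cases the expected gap is at least $0.09\,kt$. Dividing by $n$ proves the lemma. ∎

**Theorem 8.** Let $n$ be even, $p\ge N$ and $2\le s\le p$, and let $N$ be sufficiently large. Then every entry of Table 1 is a lower bound on the minimax excess empirical risk, up to a constant factor. This factor and the threshold on $N$ depend only on $q$.

The smooth rows hold for the logistic loss. The Lipschitz rows hold for a convex loss that may depend on $N$ and the class. The bounds for unrestricted predictors hold for all $\delta\le\epsilon/30$.

**Proof.** For $B_q$, apply Lemma 6 with $\gamma=m^{1/2-1/q}$, which is allowed by Hölder's inequality. It gives $cm^{3/2-1/q}/N$. For $q\le2/3$, take $m=2$. Otherwise take $m\asymp N$ in case (a) and $m\asymp N^{2q/(2+q)}$ in case (b).

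Lemma 7 with $t=m^{1-1/q}$ gives $cm^{2-1/q}/N$. For $q>1/2$, take $m\asymp N^{2/3}$ in case (a) and $m\asymp N^{q/(1+q)}$ in case (b).

For $S_s$, make the choices for $q=1$ under the further restriction $m\le s$. The remaining cases are $q\le1/2$ and $s<m_0$. There the entry is of order $1/N$, and Lemma 6 with $m=2$ applies. ∎

### 4.3. The tradeoff for an arbitrary class

Let $H$ be any class of functions $\mathcal X\to[-1,1]$. We assume the usual measurability, which is automatic for countable $\mathcal X$.

Define $d(\gamma)\in[0,\infty]$ as the infimum of all $d$ for which some distribution $Q$ on functions satisfies
$$Q\{g:\ \pi(|g-h|>\gamma)\le1/4\}\ge e^{-d}$$
for every $h\in H$ and every distribution $\pi$ on $\mathcal X$. This is a version at scale $\gamma$ of the representation dimension of [16]. Put
$$\Gamma=\frac1N+\sup_{0<\gamma\le1}\gamma\min\Big\{1,\frac{d(\gamma)}N\Big\}.$$

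Let $\mathcal E$ be the minimax excess empirical risk of $\epsilon$-DP learners, over all data sets that satisfy Assumption 1. Let $\mathcal E^*$ be the minimax excess population risk, given $n$ independent records from an unknown distribution. Finally, with independent uniform signs $\theta_i$, let
$$\mathcal R_m=\sup_{x_1,\dots,x_m}\mathbb E\sup_{h\in H}\frac1m\sum_{i=1}^m\theta_ih(x_i).$$
This is the Rademacher complexity that bounds the population risk of non-private learning.

**Lemma 9.** Suppose that $d(\gamma)<\infty$ and $0<\beta\le1/2$. There is a random family $G$ with $\ln|G|\le C(d(\gamma)+1)\ln(1/\beta)$ such that, for every $h\in H$ and every $\pi$,
$$\mathbb E\min_{g\in G}\pi(|g-h|>\gamma)\le\beta.$$

**Proof.** Take $Q$ for $d=d(\gamma)+1$. Draw $g_1,\dots,g_T$ independently from $Q$, with $T$ odd. Let $e_t(x)$ count the indices $i\le t$ with $|g_i(x)-h(x)|>\gamma$, and let $\pi_t$ be proportional to $3^{e_{t-1}}\pi$.

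With probability at least $e^{-dT}$, every $g_t$ has $\pi_t$-error at most $1/4$. In that case $\int3^{e_T}d\pi\le(3/2)^T$. The pointwise median of the $g_t$ errs only where $e_T>T/2$, and this set has $\pi$-measure at most $(\sqrt3/2)^T$.

Choose $T\le C\ln(1/\beta)$ so that this measure is at most $\beta/2$. Let $G$ consist of $\lceil e^{dT}\ln(2/\beta)\rceil$ independent medians. Its law does not depend on $h$ or $\pi$, and it misses a good median with probability at most $\beta/2$. ∎

For population risk we use a special case of [24, Theorem 3.3]. Suppose that a class of functions with values in $[0,b]$ has expected Rademacher complexity at most $\mathcal R$ on $m$ independent samples. Write $P$ and $\hat P$ for the population and sample means. Then, with probability at least $1-e^{-t}$, every function $\varphi$ in the class satisfies
$$P\varphi\le2\hat P\varphi+C(\mathcal R+bt/m).\tag{9}$$

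**Theorem 10.** For every class $H$, with $n'=\lfloor n/\log_2N\rfloor$,
$$\frac{\Gamma-3/N}{64}\le\mathcal E\le C\,\Gamma\ln^3N,\qquad\frac{\Gamma-3/N}{64}\le\mathcal E^*\le C\,\Gamma\ln^3N+C\,\mathcal R_{n'}\ln N.$$

**Proof.** *Lower bounds.* Consider an $\epsilon$-DP learner with excess risk at most $\alpha>0$. Fix a null record, whose loss is zero, and let $Q$ be the output law on $n$ null records. Fix $h$, $\pi$ and $\gamma$. Call a record active if it has $x\sim\pi$ and $\ell(t)=|t-h(x)|$. Call $f$ good if $\int|f-h|\,d\pi\le\gamma/4$. A good $f$ satisfies $\pi(|f-h|>\gamma)\le1/4$.

For empirical risk, suppose that $\gamma\ge8e\alpha$. Use $m=\lceil8en\alpha/\gamma\rceil\le n$ independent active records, and let the rest be null. Then
$$\sum_{i\le m}\mathbb E|\hat f(x_i)-h(x_i)|\le n\alpha.$$
Replacing record $i$ by an independent copy makes $\hat f$ independent of $x_i$. It increases the $i$th expectation by a factor of at most $e$. Hence $\mathbb E\int|\hat f-h|\,d\pi\le\gamma/8$, and $\hat f$ is good with probability at least $1/2$. Group privacy gives $Q(\text{good})\ge e^{-\epsilon m}/2$. Therefore $d(\gamma)\le8eN\alpha/\gamma+2$.

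For population risk, suppose that $\rho=16\alpha/\gamma\le1$. Make each record active with probability $\rho$ and null otherwise. Then $\mathbb E\int|\hat f-h|\,d\pi\le\gamma/16$. By Markov's inequality, with probability at least $1/2$ the output is good and at most $4\rho n$ records are active. Thus $Q(\text{good})\ge e^{-4\rho N}/2$, and $d(\gamma)\le64N\alpha/\gamma+1$.

In both settings, $\gamma\min\{1,d(\gamma)/N\}\le64\alpha+2/N$. This inequality is trivial for the values of $\gamma$ excluded above. The lower bounds follow.

*Upper bound for $\mathcal E$.* If $\Gamma\ge1/2$, the zero predictor proves both upper bounds. Otherwise put $r_j=2^{-j}$, and let $J$ be the largest index with $r_J>\Gamma$. The definition of $\Gamma$ gives
$$J\le\log_2N,\qquad r_J\le2\Gamma,\qquad r_j(d(r_j)+1)\le N\Gamma\quad(1\le j\le J).\tag{10}$$
Draw independent families $G_j$ from Lemma 9 with $\gamma=r_j$ and $\beta=N^{-2}$. Run Algorithm 1 with $\tau_j=3r_j$, so that $T_j\le6r_j$.

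Given $h$, choose the best $g_j\in G_j$ for the empirical distribution of the $x_i$. On a record where $|g_j-h|\le r_j$ for all $j$, no clipping occurs and $|f_J-h|\le r_J$. The other records have expected proportion at most $J\beta$, and on them $|f_J-h|\le4$. Now (4) and (10) give $\mathcal E\le C\Gamma\ln^3N$.

*Upper bound for $\mathcal E^*$.* Use the same families, and give each step its own block of $n'$ records. We may assume $\ell(0)=0$. Define $f_j$ by (2) with $\tau_j=r_j$. Then the intervals
$$I_j(x)=[f_j(x)-r_j,\ f_j(x)+r_j]$$
are nested, with $I_0=[-1,1]$. Let $h_j(x)$ be the projection of $h(x)$ onto $I_j(x)$, and put $U_j=\inf_hP\ell(h_j)$. Thus $U_0$ is the optimal risk in $H$, and $P\ell(f_J)\le U_J+r_J$.

At step $j$, let $\Delta_{g,h}(x)$ be the value of $|h_j(x)-h_{j-1}(x)|$ that results from choosing $g_j=g$. This is the distance from $h_{j-1}(x)$ to the new interval. It lies in $[0,2r_j]$ and is a 1-Lipschitz function of $h(x)$. It vanishes when $|g(x)-h(x)|\le r_j$, because $|u-v|\le r$ implies $|[u]_{2r}-[v]_r|\le r$.

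Let $\hat P$ be the mean over block $j$. Select $g_j$ by the $\epsilon$-DP exponential mechanism with score
$$V_j(g)=\inf_{h\in H}\big\{\hat P\ell(h_{j-1})+2\hat P\Delta_{g,h}\big\}.$$
After subtracting $\hat P\ell(f_{j-1})$, this score has sensitivity at most $8r_j/n'$. Each record enters only one step, so the whole procedure is $\epsilon$-DP.

Condition on the earlier steps. By Assumption 1, $U_j\le V_j(g_j)+\zeta_1+\zeta_2$, where
$$\zeta_1=\sup_h(P-\hat P)\ell(h_{j-1}),\qquad\zeta_2=\max_{g\in G_j}\sup_h(P-2\hat P)\Delta_{g,h}.$$
Symmetrization and contraction give $\mathbb E\zeta_1\le2\mathcal R_{n'}$. Contraction, (9) and a union bound give
$$\mathbb E\zeta_2\le C\mathcal R_{n'}+Cr_j(1+\ln|G_j|)/n'.$$

Take $h$ nearly attaining $U_{j-1}$, and take $g$ as in Lemma 9 for the population distribution of $x$. Both are independent of block $j$. Hence $\mathbb E\min_gV_j(g)\le U_{j-1}+4r_j\beta$. The exponential mechanism adds at most $16r_j\ln|G_j|/(n'\epsilon)$. By (10),
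$$\mathbb EU_j\le\mathbb EU_{j-1}+C\mathcal R_{n'}+C\Gamma\ln^2N.$$
Summing over $j$ and outputting $f_J$ completes the proof. ∎

**Remark 3.** For subsets of $B_1$ with bounded features, $\mathcal R_m\le\sqrt{2\ln(2p)/m}$. Since $\Gamma\le64\mathcal E+3/N$, every rate for unrestricted predictors in Table 1 also bounds the excess population risk, up to logarithms and an added $\tilde O(n^{-1/2})$. In particular, for constant $\epsilon$, a pure private learner attains the non-private rate $\tilde O(n^{-1/2})$ on the $L_1$ ball, for every Lipschitz loss and every distribution.

## 5. Conclusions

We have determined the privacy–accuracy tradeoff of sparse classification with bounded features, up to logarithmic factors. Nonconvex constraints do reduce the cost of privacy. The reduction is complete at $q=2/3$ for general predictors and at $q=1/2$ for coefficient vectors. Clipping a few sparse linear models against one another lowers the cost of $s$ variables from $s$ to $\sqrt s$, and it gives pure privacy the same rates as approximate privacy on these classes. For an arbitrary bounded class, the cost of pure privacy is $\Gamma$, up to logarithmic factors and an additive $O(1/N)$.

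Two questions remain open. Our algorithms search over exponentially many paths, and we do not determine which rates can be attained in polynomial time. Also, the lower bounds for coefficient vectors use pure privacy. We do not know whether a coefficient vector can attain $\sqrt s/(n\epsilon)$ on every design when $\delta>0$.
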